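# Continuous-time coupling rules for networks of oscillators: exponential fragility, hidden leaders and the logic needed for global synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid coupling can synchronize oscillators from every initial condition, while continuous-time coupling must fail somewhere. We show that in a large network most initial conditions are close to a failure. We consider $n$ oscillators under any finite-dimensional, forward complete, continuous-time rule with continuously initialized internal states; discontinuities are allowed in the sense of Krasovskii. The initial phases are drawn uniformly and then perturbed, in the worst case, by at most $\varepsilon$ each. The number of disjoint pairs that can be left in antiphase at a prescribed time dominates a binomial variable with parameters $n$ and $\varepsilon/\pi$, truncated at $n/2$. This bound is attained, so robust synchronization has volume at most $(1-\varepsilon/\pi)^n$. A rotation-invariant closed loop that robustly keeps a nonzero order parameter from enough initial conditions must contain a leader. If the closed loop is also invariant under a transitive group of permutations, perturbations of size $O(\ln\ln n/\ln n)$ annihilate the order parameter at the prescribed time from most initial conditions. Finally, $\lceil\log_2 n\rceil$ binary decisions, taken at fixed instants by a central supervisor, are necessary and sufficient for global synchronization, with an error margin independent of $n$.

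## 1 Introduction

Networks of phase oscillators, with the Kuramoto model as their prototype, guide the design of clock networks, vehicle formations and power systems [11]. Much of their global theory concerns *almost global* synchronization, namely convergence from all initial conditions outside a null set. This property holds for identical Kuramoto oscillators on dense graphs [17, 27] and on good expanders [1]. It can be enforced on any connected graph by reshaping the coupling or by adding internal states [23]. For topological reasons, continuous-time feedback cannot turn it into global asymptotic stability [4, 5, 20].

Mariano, Bertollo, Postoyan and Zaccarian [19] remove the exceptional set with hybrid coupling. One logic variable per link of a leaderless tree gives uniform global synchronization, in prescribed finite time if the coupling function is discontinuous at the origin and the gain is large. They motivate this design by the slow convergence and poor robustness of the Kuramoto model near its exceptional set.

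That motivation raises a quantitative question: how much is lost without hybrid coupling? Small errors are known to trap solutions that start near the exceptional set [22]. It is nevertheless conceivable that a continuous-time design with high gain, memory and access to all the phases keeps this set far from most initial conditions.

In this work we show that no such design exists for large networks, and we compute the unavoidable loss exactly. The results cover every closed loop satisfying Property 1 below. Perturbations are worst-case: they may depend on the initial condition and on the horizon $T$.

First, perturbing every initial phase by $\varepsilon$ is at least as harmful as handing a random fraction $\varepsilon/\pi$ of the initial phases to an adversary. This yields a sharp binomial bound on the number of pairs left in antiphase (Theorem 1). A bound of the same form holds for attitudes and on every closed manifold (Theorem 2).

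Second, the loss is far greater without a leader. A rotation-invariant network that robustly retains any coherence from enough initial conditions contains one oscillator that can steer the collective phase on its own (Theorem 3). If the nodes are equivalent under the symmetries of the network, vanishing perturbations destroy all coherence (Theorem 4).

Third, little logic is needed to repair this. A central supervisor acting at fixed instants needs exactly $\lceil\log_2n\rceil$ binary decisions, whereas a single decision based on an inexact reading needs a number of bits linear in $n$ (Theorem 5).

Earlier obstruction theorems concern the existence or the topology of the exceptional set [3, 4, 5, 20]. Almost global robustness results such as [2] fix the disturbance first and then discard a null set, so they do not conflict with ours. The thin shape of high-dimensional basins was observed numerically in [26] and established in [15] for a class of rings with a conserved winding number. Our Corollary 1 gives a sharp thinness bound for every graph and every time-invariant rule.

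Several ideas come from other fields. The one-pair case of Theorem 1 has close geometric relatives in [6, 25], and the general case is in the spirit of waist inequalities [16]. Theorems 3 and 4 are quantitative versions of Chichilnisky's theorems on continuous social choice [8, 9], as [21] is of Arrow's theorem. Their proofs use a resampling step inspired by agreement testing [10] and the sharp-threshold method of [13, 18]. The lower bound $\lceil\log_2n\rceil$ adapts the classical category argument, as used in [24]. To our knowledge, the binomial bound, Theorems 3 and 4, and the matching supervisor are new.

Section 2 fixes the notation and Section 3 describes the model. Sections 4, 5 and 6 present the three groups of results, and Section 7 evaluates the bounds. The key propositions are proved in Section 8. The remaining proofs are in the Appendix.

## 2 Preliminaries

**Notation.** The node set is $\mathcal V:=\{1,\dots,n\}$, with $n\ge2$, and $\mathbb T:=\mathbb R/2\pi\mathbb Z$. For $s\in\mathbb T$, $|s|\in[0,\pi]$ is the distance to $0$. For $\theta\in\mathbb T^n$, $|\theta|:=\max_i|\theta_i|$. The vectors $e_i$ form the standard basis and $\mathbf 1:=\sum_ie_i$. For $I\subset\mathcal V$, $\mathbb T^I$ is the subtorus of points that vanish outside $I$. The map $\operatorname{Sign}$ is the sign function with $\operatorname{Sign}(0):=[-1,1]$.

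*Volume* means the uniform probability measure $\mu$. For a closed set $Z$, $Z_\varepsilon$ is its closed $\varepsilon$-neighbourhood. If $A\subset\mathbb T$ is closed and nonempty, then

$$\mu(A_h)\ge\min\{1,\ \mu(A)+h/\pi\}.\tag{1}$$

Indeed, if $A_h\ne\mathbb T$, some complementary arc of $A$ is longer than $2h$, and $A_h$ gains length $2h$ inside it.

The *order parameter* is $\Psi(\theta):=\frac1n\sum_je^{\mathrm i\theta_j}$. Its modulus is $r(\theta)$, and its argument is the *collective phase*. Nodes $i,j$ are *in antiphase* if $\theta_i-\theta_j=\pi$.

A *$q$-random set* contains each node independently with probability $q$. Unless stated otherwise,

$$\varepsilon\in(0,\pi),\qquad p:=\frac\varepsilon\pi,\qquad b_k(q):=\sum_{l=k}^n\binom nlq^l(1-q)^{n-l}.$$

**Background on influences.** For a closed set $A\subset\mathbb T^n$, let $\operatorname{Inf}_i(A)$ be the volume of the points $x$ for which the circle $x+\mathbb Te_i$ meets both $A$ and its complement. By [7], there is an absolute constant $c_0>0$ such that

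$$\max_i\operatorname{Inf}_i(A)\ge c_0\,\mu(A)(1-\mu(A))\,\frac{\ln n}n.\tag{2}$$

## 3 Oscillators with continuous-time coupling

### 3.1 Closed-loop dynamics

As in [19], the phases obey $\dot\theta_i=\omega_i(\theta,t)+u_i$. The inputs $u_i$ are produced by a rule with an internal state $z\in\mathbb R^d$, $d\ge0$. With $\xi:=(\theta,z)$, the closed loop is

$$\dot\xi\in F(\xi,t),\qquad z(0)=z_0(\theta(0)).\tag{3}$$

Solutions are absolutely continuous and satisfy (3) almost everywhere. The next property is assumed throughout.

**Property 1.** The map $F$ has a closed graph, is locally bounded, and has nonempty convex values. The map $z_0$ is continuous. No solution of (3) escapes in finite time.

This covers continuous vector fields and Krasovskii regularizations of discontinuous ones, such as sign coupling. Second-order oscillators are included by placing their velocities in $z$. There is no restriction on the graph, the gain or the information available to each node. The jumps used in [19] are excluded.

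Let $g$ be a rotation $\theta\mapsto\theta+c\mathbf1$ or a permutation of the coordinates, with linear part $Dg$. We call $g$ a *symmetry* if, for some orthogonal matrix $Q$ and all $(\theta,z,t)$,

$$F(g\theta,Qz,t)=\operatorname{diag}(Dg,Q)\,F(\theta,z,t),\qquad z_0(g\theta)=Qz_0(\theta).$$

The closed loop is *rotation-invariant* if every rotation is a symmetry. It is *node-symmetric* if, for all $i,j$, some permutation symmetry sends $i$ to $j$. Identical oscillators on a vertex-transitive graph, coupled through a common function of the phase differences, have both properties.

### 3.2 Perturbations

Fix a horizon $T\ge0$. Let $R_T(y)$ be the set of values $\theta(T)$ of the solutions with $\theta(0)=y$. For a closed set $\mathcal S\subset\mathbb T^n$ of undesirable configurations, define

$$Z(\mathcal S):=\{y:R_T(y)\cap\mathcal S\ne\emptyset\},\qquad P_{\varepsilon,T}(\mathcal S):=\mu\big(Z(\mathcal S)_\varepsilon\big).$$

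Thus $P_{\varepsilon,T}(\mathcal S)$ is the volume of the initial conditions from which a perturbation of size $\varepsilon$ can lead to $\theta(T)\in\mathcal S$. We use two kinds of target:

- $\mathcal S_k$, for $1\le k\le n/2$, consists of the configurations with $k$ disjoint pairs in antiphase. These pairs cancel in $\Psi$, so $r\le1-2k/n$ on $\mathcal S_k$.
- $\mathcal N:=\{\theta:r(\theta)=0\}$ consists of the incoherent configurations.

**Remark 1.** The perturbation can be produced by constant sensor offsets. Suppose that the $\omega_i$ do not depend on $\theta$ and that the rule reads $y=\theta+o$, with $|o|\le\varepsilon$. Then $(y,z)$ solves (3) from $\theta(0)+o$. A measured antiphase pair has true mismatch at least $\pi-2\varepsilon$, and $r(y)=0$ implies $r(\theta)\le\varepsilon$. Under the same offsets, the finite-time hybrid rule of [19, Thm. 3] synchronizes $y$ from every initial condition, leaving true mismatches of at most $2\varepsilon$.

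The next lemma, proved in the Appendix, lets us work with continuous maps even when solutions are not unique.

**Lemma 1.** *The graph of $R_T$ is compact, so $Z(\mathcal S)$ is closed. There are maps $\Phi^\nu(y)=y+g^\nu(y)$, $\nu=1,2,\dots$, with $g^\nu:\mathbb T^n\to\mathbb R^n$ continuous, such that:*

*(a) every limit point of a sequence $(y^\nu,\Phi^\nu(y^\nu))$ lies in the graph of $R_T$;*

*(b) each $\Phi^\nu$ commutes with every symmetry of (3).*

## 4 Exponential fragility

### 4.1 The binomial bound

We first state the main result and its consequences. The proofs follow in Section 4.2.

**Theorem 1.** *For every closed loop satisfying Property 1, every $T\ge0$ and every $1\le k\le n/2$,*

$$P_{\varepsilon,T}(\mathcal S_k)\ge b_k(p).\tag{4}$$

*Equality holds for $\dot\theta_i\in-\operatorname{Sign}(\sin\theta_i)$ and $T\ge\pi$, even if $\mathcal S_k$ is enlarged to $\{r\le1-2k/n\}$.*

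For $k=1$, the initial conditions that robustly avoid even one antiphase pair have volume at most $(1-p)^n$. If $k\le(p-\eta)n$ with $\eta>0$, Hoeffding's inequality gives $b_k(p)\ge1-e^{-2\eta^2n}$. Hence, for fixed $p<1/2$, no rule guarantees an order parameter above $1-2p+o(1)$ from a typical initial condition. A larger gain or a longer horizon does not help.

**Remark 2.** The extremal rule uses an absolute reference, but the value $1-2p$ is also attained asymptotically with relative measurements. Take $\dot\theta_n=0$ and $\dot\theta_i\in-\operatorname{Sign}(\sin(\theta_i-\theta_n))$ for $i<n$. The nodes that have not joined node $n$ at time $T\ge\pi$ started in antiphase with it, so their unperturbed phases lie in one arc of length $2\varepsilon$. By the Glivenko–Cantelli theorem, they form a fraction at most $p+o(1)$, outside a set of vanishing volume.

**Remark 3.** Theorem 1 also limits unperturbed solutions. Let $d=0$ and let $F$ be single-valued and $\Lambda$-Lipschitz in $\theta$ for the maximum norm. Apply (4) with $k=1$ and $\varepsilon=\frac\pi4e^{-\Lambda T}$, together with Grönwall's inequality. The initial conditions whose mismatches are all below $\pi/2$ at time $T$ have volume at most $(1-e^{-\Lambda T}/4)^n$. Reaching volume $1/2$ thus takes time at least $(\ln n-O(1))/\Lambda$.

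For time-invariant rules, the dependence on the horizon can be removed. Call a compact asymptotically stable set a *locked attractor* if, for each $i$, some difference $\theta_i-\theta_j$ with $j\neq i$ omits a value on it. Asymptotically stable synchronized, twisted and phase-locked motions are examples.

**Corollary 1.** *Let $F$ be time-invariant, and take any family of pairwise disjoint locked attractors. Let $Z$ be the set of $y$ for which $(y,z_0(y))$ lies in none of their basins. Then $1-\mu(Z_\varepsilon)\le(1-p)^n$. In particular, the mean distance from a uniform point to $Z$ is at most $\pi/(n+1)$.*

### 4.2 Small perturbations and free oscillators

The proofs combine two facts established in Section 8. The first compares a small perturbation of all the phases with complete control of a few.

**Proposition 1.** *Let $Z\subset\mathbb T^n$ be closed, let $x$ be uniform, and let $I$ be an independent $q$-random set with $q\le\varepsilon/\pi$. Then*

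$$\Pr\big[(x+\mathbb T^I)\cap Z\ne\emptyset\big]\le\mu(Z_\varepsilon).$$

The second says that controlling $k$ initial phases suffices to prescribe $k$ final mismatches.

**Proposition 2.** *For $l=1,\dots,k$, let $\Phi^{(l)}(y)=y+g^{(l)}(y)$ with $g^{(l)}:\mathbb T^n\to\mathbb R^n$ continuous, and let $\varphi_l\in\mathbb T$. Let $I=\{i_1,\dots,i_k\}$ have $k$ elements, and let $j_1,\dots,j_k\notin I$. Then every torus $x+\mathbb T^I$ contains a point $y$ such that*

$$\Phi^{(l)}_{i_l}(y)-\Phi^{(l)}_{j_l}(y)=\varphi_l,\qquad l=1,\dots,k.$$

**Proof of Theorem 1.** Let $I$ have at least $k$ elements. Choose distinct $i_1,\dots,i_k\in I$ and $k$ further distinct nodes $j_1,\dots,j_k$. Apply Proposition 2 to $\{i_1,\dots,i_k\}$, with all maps equal to $\Phi^\nu$ and all $\varphi_l=\pi$. For any $x$, it gives $y^\nu\in x+\mathbb T^I$ with $\Phi^\nu(y^\nu)\in\mathcal S_k$. By compactness and Lemma 1(a), $x+\mathbb T^I$ meets $Z(\mathcal S_k)$. A $p$-random set has at least $k$ elements with probability $b_k(p)$, so Proposition 1 yields (4).

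Under the extremal rule, every phase that does not start at $\pi$ equals $0$ at time $T\ge\pi$. Suppose that fewer than $k$ coordinates of $x$ are within $\varepsilon$ of $\pi$. Then every perturbed solution has $r(\theta(T))\ge1-2(k-1)/n$. The remaining points $x$ have volume exactly $b_k(p)$. ∎

**Proof of Corollary 1.** Under Property 1, the basin of a compact asymptotically stable set is open, and attraction is uniform on its compact subsets [14, Ch. 7]. The basins are pairwise disjoint, and $Z$ is closed.

Suppose that a circle $x+\mathbb Te_i$ avoids $Z$. By connectedness, its initial states lie in a single basin. By uniform attraction, there are $T$, $j\ne i$ and $\varphi$ such that $\theta_i(T)-\theta_j(T)\ne\varphi$ for all solutions starting on the circle. This contradicts Proposition 2 and Lemma 1(a).

Hence $x+\mathbb T^I$ meets $Z$ whenever $I\ne\emptyset$, and Proposition 1 gives the volume bound. The mean distance is at most $\int_0^\pi(1-\varepsilon/\pi)^n\,d\varepsilon=\pi/(n+1)$. ∎

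### 4.3 Attitudes and other manifolds

The same mechanism operates beyond the circle. The next theorem, proved in the Appendix, applies to the time-$T$ map of any locally Lipschitz, forward complete closed loop with continuously initialized internal states. Neighbourhoods refer to the maximum of the agents' distances, and volumes are normalized.

**Theorem 2.** *Let $M$ be a closed connected Riemannian manifold of positive dimension, with injectivity radius $\rho$. Let $\Phi:M^n\to M^n$ be continuous and homotopic to the identity, and let $1\le k\le n/2$. Let $Z$ be the set of $y$ for which $\Phi(y)$ contains $k$ disjoint pairs at distance at least $\rho$. Then $Z_\varepsilon$ has volume at least $b_k(q)$, where $q>0$ is the least volume of an open ball of radius $\varepsilon/2$ in $M$. For $M=SO(3)$ with the rotation-angle metric, $\rho=\pi$ and one may take $q=\varepsilon/\pi$.*

## 5 Hidden leaders

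### 5.1 Robust coherence requires a leader

The rule of Remark 2 loses only a fraction of its coherence, but it has a leader. We now show that this is unavoidable.

Say that node $i$ *leads at* $x$ if, for every $\varphi\in\mathbb T$, some solution with $\theta(0)\in x+\mathbb Te_i$ has $r(\theta(T))>0$ and collective phase $\varphi$ at time $T$. In words, node $i$ can impose any collective phase by changing only its own initial phase.

**Theorem 3.** *Let (3) be rotation-invariant and suppose that $\beta:=P_{\varepsilon,T}(\mathcal N)<p^2/50$. Then there is one node that leads at every point of a set of volume at least $1-25\beta/p^2$.*

The constants do not depend on $n$. For the rule of Remark 2 with $p<1/2$, we have $\beta\to0$ as $n\to\infty$, so the hypothesis can be met. It cannot be met when all nodes are equivalent, and in that case much more is true.

**Theorem 4.** *Let (3) be rotation-invariant and node-symmetric. Then, for every $T\ge0$ and with $c_0$ as in (2),*

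$$P_{\varepsilon,T}(\mathcal N)\ge1-\frac{200}{p^2}\,n^{-c_0p/2}.\tag{5}$$

The right-hand side tends to one for $\varepsilon=C\ln\ln n/\ln n$, with $C$ a large absolute constant. The following example, built in the Appendix, shows that this size is optimal up to the factor $\ln\ln n$.

**Proposition 3.** *For $n$ large, let the integer $\ell$ satisfy $1/8<n4^{-\ell}\le1/2$, and let $\varepsilon=1/(20\ell)$. Some rotation-invariant, node-symmetric closed loop has $P_{\varepsilon,T}(\mathcal N)\le0.9$ for all $T\ge\pi$.*

**Remark 4.** Theorem 4 is not explained by proximity to symmetric states such as twisted states. On a ring, a state fixed by a nontrivial shift combined with a rotation satisfies $y_{i+m}-y_i=c$ for all $i$, with $1\le m\le n/2$ and $nc=0$. For $p<1/2$, the $\varepsilon$-neighbourhood of all such states has volume at most $n^2(2p)^{n/2}$, which is exponentially small.

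For the Kuramoto model, the conclusions can be made permanent, at the cost of a spectral ratio.

**Corollary 2.** *Consider $\dot\theta_i=\omega+\sum_j\kappa_{ij}\sin(\theta_j-\theta_i)$ on a connected undirected graph with weights $\kappa_{ij}\ge0$. Let $\lambda_2$ and $\lambda_n$ be its smallest and largest nonzero Laplacian eigenvalues. Let $Y$ be the set of initial conditions whose solutions satisfy*

$$1-r(\theta(t))^2\ge\frac{\lambda_2}{\lambda_n}(1-\varrho^2)\qquad\text{for all }t\ge0.$$

*If $\varrho=1-2k/n$ with $1\le k\le n/2$, then $\mu(Y_\varepsilon)\ge b_k(p)$. If $\varrho=0$ and the weighted graph is vertex-transitive, then $\mu(Y_\varepsilon)$ is at least the right-hand side of (5).*

**Proof.** The energy $U:=\sum_{i<j}\kappa_{ij}|e^{\mathrm i\theta_i}-e^{\mathrm i\theta_j}|^2$ is nonincreasing along solutions, and

$$\lambda_2n(1-r^2)\le U\le\lambda_nn(1-r^2).$$

Let $Y^T$ be the set of initial conditions with $U(\theta(T))\ge\lambda_2n(1-\varrho^2)$. It contains those with $r(\theta(T))\le\varrho$, so Theorem 1 or 4 bounds $\mu((Y^T)_\varepsilon)$ from below, uniformly in $T$. The sets $Y^T$ are compact and decreasing. Hence $\bigcap_T(Y^T)_\varepsilon=(\bigcap_TY^T)_\varepsilon\subset Y_\varepsilon$, and the bound passes to the limit. ∎

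On an expander, a typical initial condition is therefore within $\varepsilon$ of one whose order parameter stays bounded away from one forever, uniformly in $n$.

### 5.2 Winding numbers and proofs of Theorems 3 and 4

Let $Z\subset\mathbb T^n$ be closed. Let $\psi:\mathbb T^n\to\mathbb C$ be continuous, nonzero outside $Z$, and such that $\psi(y+c\mathbf1)=e^{\mathrm ic}\psi(y)$. For $a\in\mathbb Z^n$, let $G_a$ be the set of $x$ such that, for every $i$, the circle $x+\mathbb Te_i$ avoids $Z$ and the loop $s\mapsto\psi(x+se_i)$ has winding number $a_i$. The sets $G_a$ are open and pairwise disjoint. The key step, proved in Section 8, is that one of them dominates.

**Proposition 4.** *If $\beta:=\mu(Z_\varepsilon)<p^2/50$, there is $a\in\mathbb Z^n$ with $\sum_ia_i=1$ and $\mu(G_a)\ge1-25\beta/p^2>1/2$.*

**Proof of Theorem 3.** Put $Z:=Z(\mathcal N)$, $\psi^\nu:=\Psi\circ\Phi^\nu$ and $Z^\nu:=Z\cup\{\psi^\nu=0\}$. By Lemma 1(a), for each $\eta>0$ we have $Z^\nu\subset Z_\eta$ for all large $\nu$. Hence $\beta^\nu:=\mu((Z^\nu)_\varepsilon)\to\beta$.

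By Lemma 1(b), Proposition 4 applies to $(\psi^\nu,Z^\nu)$ for large $\nu$. It gives a vector $a^\nu$ and a set $G^\nu$ of volume at least $1-25\beta^\nu/p^2$. Pass to a subsequence along which $a_i^\nu\ne0$ for a fixed $i$. The points lying in infinitely many of these $G^\nu$ have volume at least $1-25\beta/p^2$.

Let $x$ be such a point and let $\varphi\in\mathbb T$. A loop with nonzero winding number meets every ray from the origin. So, for infinitely many $\nu$, some $y^\nu\in x+\mathbb Te_i$ has $\arg\psi^\nu(y^\nu)=\varphi$. Lemma 1(a) gives a solution starting on this circle with $\Psi(\theta(T))\in[0,1]e^{\mathrm i\varphi}$. This value is nonzero because the circle avoids $Z$. ∎

**Proof of Theorem 4.** Let $Z:=Z(\mathcal N)$ and $v(s):=\mu(Z_s)$.

*Step 1: $v(\varepsilon)\ge p^2/50$ for every $\varepsilon$.* Suppose otherwise, and take $a^\nu$ and $G^\nu$ from the previous proof, for one large $\nu$. A permutation symmetry $g$ preserves $\psi^\nu$, $Z^\nu$ and volume. It therefore maps $G^\nu$ onto the set with winding vector $ga^\nu$. Both sets have volume above $1/2$, so they intersect and $ga^\nu=a^\nu$. By node symmetry, all entries of $a^\nu$ are equal. They are integers with sum one and $n\ge2$, a contradiction.

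*Step 2: growth of $v$.* Fix $s>0$ and let $A:=Z_s$. This set is invariant under the permutation symmetries, so its influences are all equal. By (2),

$$\sum_i\operatorname{Inf}_i(A)\ge c_0\,v(s)(1-v(s))\ln n.$$

For $h>0$, put $A^0:=A$ and $A^i:=A^{i-1}+[-h,h]e_i$, so that $A^n=Z_{s+h}$. Consider a circle in direction $e_i$ that meets both $A$ and its complement. Since $A$ is closed and $A\subset A^{i-1}\subset A_h$, the fraction of this circle occupied by $A^{i-1}$ tends to a limit below one as $h\downarrow0$. By (1), passing to $A^i$ adds a fraction at least $h/\pi$ once $h$ is small. Fubini's theorem and Fatou's lemma give

$$\liminf_{h\downarrow0}\frac{v(s+h)-v(s)}h\ge\frac1\pi\sum_i\operatorname{Inf}_i(A)\ge\frac{c_0\ln n}\pi\,v(s)(1-v(s)).$$

*Step 3: conclusion.* We may assume $v(\varepsilon)<1$. By Step 1, $v(\varepsilon/2)\ge p^2/200$. On $[\varepsilon/2,\varepsilon]$, the function $\ln(v/(1-v))$ is finite and nondecreasing. By Step 2, its derivative is at least $(c_0/\pi)\ln n$ almost everywhere, so it increases by at least $(c_0p/2)\ln n$. Therefore

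$$1-v(\varepsilon)\le\frac{1-v(\varepsilon)}{v(\varepsilon)}\le\frac{n^{-c_0p/2}}{v(\varepsilon/2)}\le\frac{200}{p^2}\,n^{-c_0p/2}.\qquad∎$$

## 6 The logic needed for global synchronization

A *supervised rule with $J$ decisions* has fixed instants $0\le t_1<\dots<t_J$. At time $t_j$, a central supervisor emits a bit, which may be any function of the past. The network follows (3), with a map $F$ that may depend on the bits emitted so far. The state is never reset and $z_0$ does not depend on the bits. We require Property 1 whenever a fixed word $w\in\{0,1\}^J$ is imposed, with $F$ convexified at the instants $t_j$.

**Theorem 5.**

*(i) If $2^J<n$, then, for every supervised rule with $J$ decisions and every $T$, some solution has an antiphase pair at time $T$, even with exact measurements.*

*(ii) Let $J=\lceil\log_2n\rceil$ and $0\le\varepsilon<\pi/12$. Let the $\omega_i$ take values in an interval of length $\Delta$, and let $\kappa>\Delta$. There is a supervised rule with $J$ decisions and $|u_i|\le\kappa$, using only the mismatches with node $n$, such that*

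$$|\theta_i(t)-\theta_n(t)|\le2\varepsilon\qquad\text{for all }i\text{ and all }t\ge\frac{2\pi J}{\kappa-\Delta}.$$

*This holds for all initial conditions and all time-varying phase measurement errors bounded by $\varepsilon$.*

*(iii) Suppose that the whole word is selected at once, from a reading known only to be within $\varepsilon$ of $\theta(0)$. If no solution has an antiphase pair at time $T$, then $J\ge n\log_2\frac1{1-p}$.*

**Proof.** (i) List the words as $w^1,\dots,w^L$, with $L\le n-1$. Apply the construction in the proof of Lemma 1 to each word, with a common cutoff and mollifier. From a common initial state, the approximating trajectories of two words then coincide up to the first instant at which the words differ.

Apply Proposition 2 with $\Phi^{(l)}$ the map of $w^l$, $i_l=l$, $j_l=n$ and $\varphi_l=\pi$. It gives one initial condition $y^\nu$ from which, for every $l$, the word $w^l$ leaves nodes $l$ and $n$ in antiphase. Along a subsequence, the $L$ trajectories converge uniformly to solutions $\xi_w$. These start from a common state, retain the coincidence property, and all end in $\mathcal S_1$.

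Up to $t_1$, the supervisor observes the common past of all the $\xi_w$, and it emits a first bit. The solutions whose words begin with that bit coincide up to $t_2$, which determines the second bit, and so on. For the resulting word $w$, $\xi_w$ is a solution of the supervised system.

(ii) Let $\phi_i:=\theta_i-\theta_n$, and let $\hat\phi_i$ be its measurement, so that $|\hat\phi_i-\phi_i|\le2\varepsilon$. Each bit selects a cut $c\in\{2\pi/3,-2\pi/3\}$. Let $\sigma_c$ equal $1$ on the open counterclockwise arc from $0$ to $c$, $-1$ on the other open arc, and $[-1,1]$ at $0$ and $c$. Set

$$u_n=0,\qquad u_i\in-\kappa\,\sigma_c(\hat\phi_i)\quad(i<n),\qquad t_j=(j-1)h,\qquad h:=\frac{2\pi}{\kappa-\Delta}.$$

At each $t_j$, the supervisor selects a cut for which $N_c:=\{i<n:|\hat\phi_i-c|\le4\varepsilon\}$ has the fewest elements.

Call node $i$ *settled* if $|\phi_i|\le2\varepsilon$. When $\phi_i$ is farther than $2\varepsilon$ from both $0$ and $c$, it lies on the same arc as $\hat\phi_i$. It then moves along that arc towards $0$ at speed at least $\kappa-\Delta$. Consequently, settled nodes remain settled under either cut. Moreover, every node outside the selected $N_c$ is farther than $2\varepsilon$ from $c$, and so is settled after time $h$.

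The points $0$ and $\pm2\pi/3$ are at mutual distance $2\pi/3>8\varepsilon$. Hence the two sets $N_c$ are disjoint and contain no settled node. Each decision therefore at least halves the number of unsettled nodes. Initially there are at most $n-1<2^J$ of them, so none remains at time $Jh$.

(iii) Each reading must lie outside $Z(\mathcal S_1)_\varepsilon$ for the word that it selects. By Theorem 1, one word serves a volume of at most $(1-p)^n$. Thus $2^J(1-p)^n\ge1$. ∎

For $\varepsilon=0$, item (ii) gives exact synchronization in finite time. Unlike the rule of [19], this supervisor is centralized. Its purpose is to show that the count in item (i) is exact, even with a fixed error margin.

## 7 Numerical illustration

The table evaluates the bounds for $\varepsilon=0.05$ rad, which is below three degrees. The entries come from Theorems 1 and 5; no simulation is involved.

| $n$ | Largest volume robustly avoiding antiphase without logic | Bits needed, successive decisions | Lower bound on bits, single decision |
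|---|---|---|---|
| $10$ | $0.85$ | $4$ | $4$ |
| $10^2$ | $0.20$ | $7$ | $7$ |
| $10^3$ | $1.1\times10^{-7}$ | $10$ | $24$ |
| $10^4$ | $2.1\times10^{-70}$ | $14$ | $232$ |

With ten oscillators, the size simulated in [19], the unavoidable loss is modest. With a thousand, it covers all but about one initial condition in ten million.

## 8 Proofs of Propositions 1, 2 and 4

### 8.1 Proof of Proposition 1

For a compact set $A$, put $N_iA:=A+[-\varepsilon,\varepsilon]e_i$ and $E_iA:=A+\mathbb Te_i$. Consider a circle in direction $e_i$ that meets $A$, and let $\gamma$ be the fraction of it occupied by $A$. By (1), $N_iA$ occupies a fraction at least $\min\{1,\gamma+q\}\ge(1-q)\gamma+q$. The set $E_iA$ contains the whole circle. Circles that avoid $A$ avoid all three sets. By Fubini's theorem,

$$\mu(N_iA)\ge(1-q)\mu(A)+q\,\mu(E_iA).\tag{6}$$

Operators with different indices commute, and $Z_\varepsilon=N_1\cdots N_nZ$. Applying (6) once for each index gives

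$$\mu(Z_\varepsilon)\ge\sum_{I\subset\mathcal V}q^{|I|}(1-q)^{n-|I|}\,\mu(Z+\mathbb T^I).$$

Finally, $x+\mathbb T^I$ meets $Z$ exactly when $x\in Z+\mathbb T^I$. ∎

### 8.2 Proof of Proposition 2

Choose real representatives of $x$ and of the $\varphi_l$. For $s\in\mathbb R^k$, put $y(s):=x+\sum_ls_le_{i_l}$. Since $j_l\notin I$, it suffices to solve

$$s_l=\varphi_l-x_{i_l}+x_{j_l}-g^{(l)}_{i_l}(y(s))+g^{(l)}_{j_l}(y(s)),\qquad l=1,\dots,k.$$

The right-hand side is continuous and bounded on $\mathbb R^k$. It maps a large closed ball into itself, so Brouwer's theorem provides a solution. ∎

### 8.3 Proof of Proposition 4

Let $K:=\lceil4/p\rceil<5/p$, so that $K^2\beta\le25\beta/p^2<1/2$. Assign each node independently and uniformly to one of $K$ blocks $I_1,\dots,I_K$. Each set $I_k\cup I_l$ is $q$-random with $q\le2/K\le p/2$. Apply Proposition 1 to $Z_{\varepsilon/2}$ with radius $\varepsilon/2$. For any $y$ that is uniform conditionally on the partition, we obtain

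$$\Pr\big[(y+\mathbb T^{I_k\cup I_l})\cap Z_{\varepsilon/2}\ne\emptyset\big]\le\beta,\qquad1\le k,l\le K.\tag{7}$$

*Step 1: one winding vector dominates.* Let $x,x'$ be uniform and independent of each other and of the partition. Let $x^l$ agree with $x'$ on $I_1\cup\dots\cup I_l$ and with $x$ elsewhere, so that $x^0=x$ and $x^K=x'$. By (7), with probability at least $1-K^2\beta$, all $K^2$ tori $x^l+\mathbb T^{I_k\cup I_l}$ avoid $Z$.

On this event, take $i\in I_k$. The circles in direction $e_i$ through $x^{l-1}$ and $x^l$ are translates of each other within $x^l+\mathbb T^{I_k\cup I_l}$. Hence $\psi$ has the same winding number along both. This holds for all $i$ and $l$, so $x$ and $x'$ lie in the same $G_a$. It follows that

$$\max_a\mu(G_a)\ge\sum_a\mu(G_a)^2\ge1-K^2\beta.$$

Let $a^\star$ attain the maximum.

*Step 2: its entries sum to one.* Let $v_k$ be the indicator vector of $I_1\cup\dots\cup I_k$, with $v_0=0$ and $v_K=\mathbf1$. By (7), with probability at least $1-K^2\beta$, all the tori

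$$x+\frac{2\pi l}Kv_{k-1}+\mathbb T^{I_k},\qquad1\le k,l\le K,$$

avoid $Z_{\varepsilon/2}$. Every point $x+sv_{k-1}+u$, with $s\in\mathbb T$ and $u\in\mathbb T^{I_k}$, is within $\pi/K\le\varepsilon/4$ of one of these tori. On the above event, all such points therefore lie outside $Z$. In particular, $x\in G_a$ for some $a$.

The map $(s,u)\mapsto\psi(x+sv_{k-1}+u)$ is then continuous and nonzero on $\mathbb T\times\mathbb T^{I_k}$. Its winding number along the diagonal is the sum of its winding numbers along the axes. Writing $m_k$ for the winding number of $s\mapsto\psi(x+sv_k)$, we get

$$m_k=m_{k-1}+\sum_{i\in I_k}a_i.$$

We have $m_0=0$. We also have $m_K=1$, because $\psi(x+s\mathbf1)=e^{\mathrm is}\psi(x)$. Thus $\sum_ia_i=1$.

The event of Step 2 and the event $x\in G_{a^\star}$ both have probability above $1/2$. They intersect, so $\sum_ia_i^\star=1$. ∎

## 9 Conclusions

We determined exactly how much a continuous-time coupling rule must lose to worst-case perturbations of the initial phases. The robust part of the state space shrinks exponentially with the number of oscillators. Rotation-invariant, node-symmetric networks can lose all coherence under vanishing perturbations. The exceptional set removed by the hybrid coupling of [19] therefore affects typical initial conditions of large networks, although a logarithmic number of central decisions suffices to eliminate it.

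We have not closed the $\ln\ln n$ gap between Theorem 4 and Proposition 3. The number of decisions needed by distributed or event-triggered supervisors also remains open.

## Appendix

**Proof of Lemma 1.** We use two facts about inclusions with the regularity of Property 1 [12, §7]. First, if all solutions from a compact set exist on $[0,T]$, they form a compact set for the uniform norm. Second, let $\xi^\nu$ converge uniformly, with $\dot\xi^\nu(t)$ in the closed convex hull of the values of $F(\cdot,t)$ within distance $1/\nu$ of $\xi^\nu(t)$. Then the limit is a solution.

The first fact gives compactness of the graph of $R_T$, and a bound $\|z(t)\|\le m$ on $[0,T]$ in the Euclidean norm. Multiply $F$ by a continuous function of $\|z\|$ that equals one on $[0,m+1]$ and vanishes beyond $m+2$. This changes neither the solutions of (3) on $[0,T]$ nor the validity of any symmetry. So we may assume that $F$ is bounded for $t\in[0,T]$.

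Let $f(\xi,t)$ be the element of least Euclidean norm of $F(\xi,t)$. This selection is bounded and measurable. Convolve it in $\xi$ with a smooth radial probability density supported in the ball of radius $1/\nu$. The resulting field $f^\nu$ is measurable in $t$, and bounded and Lipschitz in $\xi$ uniformly in $t$. It thus has unique solutions, which depend continuously on the initial state.

Let $g^\nu(y)$ be the integral over $[0,T]$ of the $\theta$-component of $f^\nu$ along the solution from $(y,z_0(y))$. These trajectories have a common Lipschitz constant. The Arzelà–Ascoli theorem and the second fact give (a). Symmetries act by affine isometries, which commute with least-norm selection and with radial convolution. This gives (b). ∎

**Proof of Theorem 2.** Let $A\subset M$ be closed and nonempty, with $A_\varepsilon\ne M$. By connectedness, some point is at distance exactly $\varepsilon/2$ from $A$. The open ball of radius $\varepsilon/2$ around it lies in $A_\varepsilon\setminus A$. Thus $\mu(A_\varepsilon)\ge\min\{1,\mu(A)+q\}$ for every nonempty closed $A$. The proof of Proposition 1 now applies, with $N_i$ moving the $i$th agent by at most $\varepsilon$ and $E_i$ moving it freely.

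It remains to show that $Z$ meets every copy of $M^k$ obtained by freeing $k$ agents $i_1,\dots,i_k$. Choose distinct partners $j_l$ among the other agents. On this copy, $\Phi_{i_l}$ is homotopic to the $l$th projection and $\Phi_{j_l}$ is homotopic to a constant. Let $\alpha_l$ be the pullback under $\Phi_{i_l}$ of the generator of $H^{\dim M}(M;\mathbb Z_2)$. Then $\alpha_1\smile\dots\smile\alpha_k\ne0$.

Let $U_l$ be the open subset where $\Phi_{i_l}$ and $\Phi_{j_l}$ are at distance below $\rho$. On $U_l$, these maps are homotopic along minimizing geodesics, so $\alpha_l$ vanishes there. Classes that vanish on the respective members of an open cover have zero cup product. Hence some point lies in none of the $U_l$, and this point belongs to $Z$.

For $SO(3)$, let $\gamma(s)$ be the rotation by $s$ about a fixed axis. For fixed $x\in SO(3)^n$, the map $s\mapsto(x_i\gamma(s_i))_i$ embeds $\mathbb T^n$ isometrically. Each loop $x_i\gamma(\cdot)$ pulls the generator of $H^1(SO(3);\mathbb Z_2)$ back to the generator of $H^1(\mathbb T;\mathbb Z_2)$. The cup-product argument with this class shows that the preimage of $Z$ meets every coordinate $k$-torus. By Proposition 1, the preimage of $Z_\varepsilon$ has volume at least $b_k(\varepsilon/\pi)$. Averaging over $x$ with the Haar measure completes the proof. ∎

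**Proof of Proposition 3.** Take indices modulo $n$ and put

$$D_i(\theta):=\max_{1\le j\le\ell}|\theta_{i+j}-\theta_i-\pi|-\pi/4.$$

Let $\chi$ be continuous, equal to one on $(-\infty,2\varepsilon]$ and to zero on $[4\varepsilon,\infty)$. With $z\in\mathbb C\cong\mathbb R^2$, consider

$$z_0(\theta)=\sum_i\chi(D_i(\theta))e^{\mathrm i\theta_i},\qquad\dot z=0,\qquad\dot\theta_j\in\operatorname{Sign}\big(\operatorname{Im}(ze^{-\mathrm i\theta_j})\big).$$

Property 1 holds, and all rotations and cyclic shifts are symmetries.

Call $x$ *good* if, for some $i$, $D_i(x)\le0$ and $D_j(x)>6\varepsilon$ for all $j\ne i$. For $0\le s\le6\varepsilon$, the event $D_i\le s$ has probability $(1/4+s/\pi)^\ell$.

Suppose that $i<j<i+\ell$. Then $D_i\le6\varepsilon$ forces $|x_{j+1}-x_j|\le\pi/2+12\varepsilon$, while $D_j\le6\varepsilon$ forces $|x_{j+1}-x_j|\ge3\pi/4-6\varepsilon$. For large $n$, these events are disjoint. If the cyclic distance between $i$ and $j$ is at least $\ell$ and $n>2\ell$, the differences defining $D_i$ and $D_j$ form a forest, so $D_i$ and $D_j$ are independent. With $m:=n4^{-\ell}\in(1/8,1/2]$, the good points therefore have volume at least

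$$m\big(1-m(1+24\varepsilon/\pi)^\ell\big)\ge m\big(1-\tfrac32m\big)\ge\tfrac{13}{128}>0.1.$$

If $x$ is good and $|y-x|\le\varepsilon$, then $z_0(y)=e^{\mathrm iy_i}$. By time $\pi$, every node that did not start at $y_i+\pi$ has reached $y_i$. So $r(\theta(T))=0$ requires at least $n/2$ coordinates of $x$ to be within $2\varepsilon$ of $x_i+\pi$. The volume on which this happens for some $i$ is at most $n2^n(2p)^{n/2}$, which tends to zero. ∎
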